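# Where Tractable Multiperspective Reasoning Ends: A Dichotomy for Standpoint Horn Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Standpoint modalities let one knowledge base hold several conflicting perspectives. They are known to keep satisfiability tractable for $\mathcal{EL}$ and $\mathcal{EL}+$, but not for every tractable description logic.

We determine exactly which base logics tolerate them. We consider equality-free Horn logics that extend $\mathcal{EL}$ by arbitrary Datalog rules, meet mild closure conditions, and can make an axiom depend on an assertion. Such a logic is *insulated* if the mere existence of an element never implies a new concept membership for a named individual. The standpoint extension of an insulated logic translates in polynomial time into that logic. The standpoint extension of every other tractable logic in this class is ExpTime-complete. Boolean connectives between axioms preserve tractability exactly when they are Horn.

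For extensions of Standpoint $\mathcal{EL}+$ by finitely many constant-free rule shapes over concepts and roles, a graph criterion separates the PTime-complete, ExpTime-complete and undecidable cases. Finally, statement entailment in Standpoint $\mathcal{EL}+$, previously reported to be in PTime, turns out to be undecidable. It is tractable if diamond queries contain at most one negated axiom.

## 1 Introduction

Large ontologies such as SNOMED CT are written in description logics (DLs) of the $\mathcal{EL}$ family because these admit polynomial-time reasoning (Baader, Brandt, and Lutz 2005). Ontologies of the same domain often disagree, and merging them can destroy consistency. *Standpoint logic* (Gómez Álvarez and Rudolph 2021) keeps them side by side. A standpoint $\mathsf s$ denotes a set of interpretations, called *precisifications*. The operators $\Box_{\mathsf s}$ and $\Diamond_{\mathsf s}$ quantify over this set and apply both to axioms and to concepts.

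This is useful at scale only if the operators preserve tractability, a question that has been studied one logic at a time. Gómez Álvarez, Rudolph, and Strass (2023a) showed that Standpoint $\mathcal{EL}$ is tractable and that nominals make it intractable. They then added role chains, self-loops and negated axioms, obtaining Standpoint $\mathcal{EL}+$ with a dedicated calculus (2023b). They noted that little room for further extensions seems to remain, and that their prototype scales poorly. This leaves two questions. Which tractable logics remain tractable with standpoints? And can a reasoner for the base logic do the work?

Both answers depend on the phenomenon in the following example.

**Example 1 (Specimen handling).** A clinic $\mathsf C$ flags whatever a laboratory $\mathsf L$ might regard as infectious. The laboratory sends infectious specimens to a particular ward and regards every destination as quarantined:
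$$\Box_{\mathsf C}[\Diamond_{\mathsf L}\mathtt{Infectious}\sqsubseteq\mathtt{Flagged}],$$
$$\Box_{\mathsf L}[\mathtt{Infectious}(x)\to\mathtt{SentTo}(x,\mathit{ward})],\qquad \Box_{\mathsf L}[\mathtt{SentTo}(x,y)\to\mathtt{Quarantined}(y)].$$
The second formula is a *has-value restriction* and the third a *range restriction*. Together they make the ward quarantined in every $\mathsf L$-precisification in which something is infectious.

We call a logic *insulated* if it permits no inference of this kind, from bare existence to a named individual. Our results concern the Horn DLs of Definition 1. These are equality-free, extend $\mathcal{EL}$ by Datalog rules, and include rules of the form $A(a)\to B(x)$. Writing $\mathbb S_{\mathcal L}$ for the standpoint extension of such a logic $\mathcal L$, we prove the following.

- If $\mathcal L$ is insulated, satisfiability in $\mathbb S_{\mathcal L}$ reduces in polynomial time to satisfiability in $\mathcal L$ (Theorem 5). If $\mathcal L$ is tractable but not insulated, it is ExpTime-complete (Theorem 8). For instance, either feature of Example 1 can be added to Standpoint $\mathcal{EL}$ without losing tractability, but not both.
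- Extending Standpoint $\mathcal{EL}+$ by finitely many constant-free rule shapes over concepts and roles gives a PTime-complete, ExpTime-complete or undecidable logic. The case can be read off the shapes (Theorem 12).
- With a finite set of Boolean connectives between axioms, satisfiability is in PTime if and only if $\mathcal L$ is tractable, $\mathcal L$ is insulated, and all the connectives are Horn (Theorem 15). This needs no complexity-theoretic assumption.
- Statement entailment in Standpoint $\mathcal{EL}+$ is undecidable, even for a fixed statement (Theorem 16). This refutes Theorem 3 and the entailment part of Corollary 5 of Gómez Álvarez, Rudolph, and Strass (2023b). Their PTime bound for satisfiability is correct, and we obtain it independently of their calculus.

The closest earlier technique is due to Gómez Álvarez and Rudolph (2024), who translate Standpoint $\mathcal{SHIQ}$ into $\mathcal{SHIQ}$ using models with few precisifications. Our layout of precisifications, with two for each modal requirement plus one per individual, follows theirs. What is new is that Horn rules can compute this layout, that it works for rules without a tree model property, and that the condition under which it works is also necessary. The same authors (2025) give a translation for two-variable logic with counting. Neither target logic is tractable.

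Related tractability boundaries are known for probabilistic $\mathcal{EL}$ (Lutz and Schröder 2010; Gutiérrez-Basulto et al. 2011). Insulation is akin to closure under disjoint unions, which Baader et al. (2002) use to transfer decidability to fusions of DLs.

Section 2 fixes the logics and a normal form. Section 3 gives the translation, and Section 4 completes the dichotomy. Sections 5 and 6 treat rule shapes and connectives, and Section 7 concludes.

## 2 Syntax, Semantics, and Normalisation

### Base logics

We use individual names and predicates of positive arity. Unary predicates are *concept names* and binary ones are *role names*. A *rule* is one of the following:

- a *Datalog rule* $\beta_1\wedge\dots\wedge\beta_n\to\beta$ with $n\ge0$ and equality-free atoms;
- an *existential rule* $A\sqsubseteq\exists R.B$;
- a *constraint* $A\sqsubseteq\bot$.

All variables of a Datalog rule are universally quantified, and head variables need not occur in the body. Ground atoms are *facts*. An *ontology* is a finite set of rules, and it is *positive* if it has no constraints.

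The *basic rules* are the unary and binary facts, existential rules, constraints, and
$$A_1\sqcap\dots\sqcap A_n\sqsubseteq B\ \ (n\ge0),\qquad \exists R.A\sqsubseteq B,\qquad A(a)\to B(x).$$
Rules of the last form are called *switches*. We freely write other $\mathcal{EL}$ inclusions, which reduce to basic rules using fresh names.

**Definition 1.** A *Horn DL* is a nonempty class $\mathcal L$ of ontologies that is closed under subsets, injective renaming of predicates, addition of basic rules, and unions of ontologies that share no predicate of arity at least two. It is *tractable* if satisfiability of its ontologies is in PTime.

Switches are needed only to derive the lower bound in Lemma 6. They never cost tractability in the base logic: one repeatedly adds $\top\sqsubseteq B$ for each switch whose body is entailed. Has-value restrictions already express them, by $U(x,a)$ and $\exists U.A\sqsubseteq B$ with $U$ fresh.

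The *chase* of an ontology starts from a nonempty set of individual names, including those of the ontology, and applies the Datalog and existential rules fairly. Variables range over the terms present so far. Applying $\rho=A\sqsubseteq\exists R.B$ to $A(t)$ creates the term $f_\rho(t)$, the fact $B(f_\rho(t))$ and the *generating edge* $R(t,f_\rho(t))$. The result is a countable model of the positive part of the ontology and maps homomorphically into every such model. So the ontology is satisfiable iff its chase violates no constraint.

Suppose $q$ maps a set $\Delta$ onto the domain of an interpretation, and individual names are interpreted in $\Delta$ compatibly with $q$. Taking preimages of all predicates gives an interpretation on $\Delta$, the *pullback*. Since equality is absent, it satisfies the same rules.

### Syntax

We fix standpoint names, including the universal standpoint $*$. Concept terms are given by
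$$C::=\top\mid\bot\mid A\mid C\sqcap C\mid\exists R.C\mid\Box_{\mathsf s}C\mid\Diamond_{\mathsf s}C .$$

- An *axiom* has the form $C\sqsubseteq D$, $C(a)$ or $R(a,b)$.
- A *literal* is an axiom, a negated axiom, or a rule.
- A *formula* is $\Box_{\mathsf s}[\mu]$ or $\Diamond_{\mathsf s}[\mu]$, where $\mu$ is a conjunction of literals.
- A *sharpening* is $\mathsf s_1\cap\dots\cap\mathsf s_n\preceq\mathsf s$, where $\mathsf s$ may also be $\mathbf 0$.

An $\mathbb S_{\mathcal L}$ *knowledge base* (KB) is a finite set of *statements*, that is, formulas and possibly negated sharpenings, whose rules together form an ontology of $\mathcal L$.

The Horn DL $\mathcal{EL}+$ allows the basic rules, the role inclusions $R\sqsubseteq S$ and $R_1\circ R_2\sqsubseteq S$, and the rules $A\sqsubseteq\exists R.\mathsf{Self}$ and $\exists R.\mathsf{Self}\sqsubseteq A$. The Standpoint $\mathcal{EL}+$ of Gómez Álvarez, Rudolph, and Strass (2023b) embeds into $\mathbb S_{\mathcal{EL}+}$. One names the $\mathsf{Self}$ concepts, splits long chains, and replaces a negatively occurring $R_1\circ\dots\circ R_n\sqsubseteq S$ by
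$$\exists R_1.\cdots\exists R_n.X\sqsubseteq\exists S.X\tag{1}$$
with $X$ fresh. The role inclusion implies (1), and wherever it fails, a suitable singleton $X$ makes (1) fail too.

### Semantics

A *standpoint structure* has a nonempty domain $\Delta$ and a set $\Pi$ of precisifications. It assigns a nonempty $\sigma(\mathsf s)\subseteq\Pi$ to each standpoint name, with $\sigma(*)=\Pi$, and we put $\sigma(\mathbf 0)=\emptyset$. Each $\pi\in\Pi$ carries an interpretation $\cdot^\pi$ on $\Delta$, and these agree on individual names. We set
$$(\Box_{\mathsf s}C)^\pi=\bigcap_{\pi'\in\sigma(\mathsf s)}C^{\pi'},\qquad(\Diamond_{\mathsf s}C)^\pi=\bigcup_{\pi'\in\sigma(\mathsf s)}C^{\pi'}.$$
The formula $\Box_{\mathsf s}[\mu]$ holds if $\mu$ is true in all members of $\sigma(\mathsf s)$, and $\Diamond_{\mathsf s}[\mu]$ holds if it is true in some member. Sharpenings are read as set inclusions. Satisfiability and entailment are defined as usual.

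### Normalisation

Diamonds on the right and boxes on the left of an inclusion impose the same kind of requirement: each element needs some precisification in which an implication holds for it. Our normal form keeps only these requirements.

**Definition 2.** A *demand system* $\mathcal S$ over $\mathcal L$ consists of a finite set of *rigid* concept names and a finite nonempty set of *demands* $\delta=(\mathcal O_\delta,A_\delta,B_\delta)$. Here $\mathcal O_\delta\in\mathcal L$, and $A_\delta,B_\delta$ are concept names.

A *model* assigns to each $\delta$ a set $\Pi_\delta$ of models of $\mathcal O_\delta$. All these interpretations have the same nonempty domain $\Delta$ and agree on individual names and rigid names. Moreover, every $d\in\Delta$ has a *witness* $\pi\in\Pi_\delta$, meaning that $d\in A_\delta^\pi$ implies $d\in B_\delta^\pi$.

**Lemma 1.** *From an $\mathbb S_{\mathcal L}$ KB $\mathcal K$ one can compute in polynomial time an equisatisfiable demand system with $O(|\mathcal K|)$ demands. Each model of the system yields a model of $\mathcal K$ with $\sum_\delta|\Pi_\delta|$ precisifications.*

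*Proof.* We begin with replacements due to Gómez Álvarez, Rudolph, and Strass (2023b). The symbols $\mathsf v,X,X_i,Y,U$ are fresh.

- A negated sharpening becomes $\mathsf v\preceq\mathsf s_i$ for all $i$ and, unless $\mathsf s=\mathbf 0$, also $\mathsf v\cap\mathsf s\preceq\mathbf 0$.
- A sharpening with right side $\mathbf 0$ becomes $\Box_{\mathsf s_i}[\top\sqsubseteq X_i]$ for all $i$ and $\Box_*[X_1\sqcap\dots\sqcap X_n\sqsubseteq\bot]$.
- $\Diamond_{\mathsf s}[\mu]$ becomes $\mathsf v\preceq\mathsf s$ and $\Box_{\mathsf v}[\mu]$. Boxed conjunctions are split.
- $\neg(C\sqsubseteq D)$ becomes $\top\sqsubseteq\exists U.(C\sqcap X)$ and $X\sqcap D\sqsubseteq\bot$.
- $\neg C(a)$ becomes $X(a)$ and $X\sqcap C\sqsubseteq\bot$.
- $\neg R(a,b)$ becomes $X(a)$, $Y(b)$ and $X\sqcap\exists R.Y\sqsubseteq\bot$.

Next we replace complex concept terms by fresh names $X$, innermost first. For non-modal terms, basic rules under $\Box_*$ define $X$. For modal terms we declare $X$ rigid and use *requests* $(\mathsf s,A,B)$, which state that each element satisfies $A\to B$ somewhere in $\sigma(\mathsf s)$:

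- $X\equiv\Diamond_{\mathsf s}A$ is expressed by $\Box_{\mathsf s}[A\sqsubseteq X]$ and the request $(\mathsf s,X,A)$.
- $X\equiv\Box_{\mathsf s}A$ is expressed by $\Box_{\mathsf s}[X\sqsubseteq A]$ and the request $(\mathsf s,A,X)$.

We also add a trivial request $(\mathsf s,X,X)$ for $*$ and each standpoint name in use. Every model of the result is a model of $\mathcal K$, and every model of $\mathcal K$ expands to a model of the result.

Let $\mathsf s^\uparrow$ be the least set that contains $\mathsf s$ and $*$ and is closed under the sharpenings. Each request $(\mathsf s,A,B)$ becomes the demand
$$\delta=(\{\rho\mid\Box_{\mathsf t}[\rho]\text{ is present for some }\mathsf t\in\mathsf s^\uparrow\},A,B).$$
A standpoint model gives a model of the system by taking $\Pi_\delta=\sigma(\mathsf s)$. Conversely, take the disjoint union of the $\Pi_\delta$, and put the members of $\Pi_\delta$ into $\sigma(\mathsf t)$ iff $\mathsf t\in\mathsf s^\uparrow$. All sharpenings, boxed rules and requests then hold. The trivial requests make the standpoints in use nonempty, and unused names may denote $\Pi$. ∎

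## 3 Polynomial Translation for Insulated Logics

**Definition 3.** A Horn DL $\mathcal L$ is *insulated* if for all positive $\mathcal O\in\mathcal L$, concept names $A,C$ and individual names $b$,
$$\mathcal O\cup\{\exists x\,A(x)\}\models C(b)\quad\text{implies}\quad\mathcal O\models C(b).$$

Two syntactic conditions guarantee this. A Datalog rule is *connected* if it has no individual names and any two of its variables are linked by a sequence of body atoms. A Datalog rule over concept and role names is *forward* if each variable is reachable, along directed body atoms, from the first argument of the head or from an individual name.

Role inclusions and the $\mathsf{Self}$ rules have both properties. Range restrictions and inverse roles are connected, and has-value restrictions are forward.

**Lemma 2.** *If all non-basic rules of $\mathcal L$ are connected, or all are forward, then $\mathcal L$ is insulated.*

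*Proof.* Take a model of $\mathcal O$ in which $C(b)$ fails. Add a new element $\infty$ with $P(\infty,\dots,\infty)$ for every predicate $P$. In the forward case, also add $R(\infty,d)$ for all roles $R$ and elements $d$.

The basic rules of $\mathcal O$ remain true. A match of a connected rule uses only old elements or only $\infty$. A match of a forward rule either uses only old elements or sends the first head argument to $\infty$. In all cases the head holds. So $\mathcal O$ has a model in which $A$ is nonempty and $C(b)$ fails. ∎

Insulation extends from single elements to forests. A set of unary and binary facts is a *forest* if its binary facts form no directed cycle and no two of them have the same target.

**Lemma 3.** *Let $\mathcal L$ be insulated, let $\mathcal P\in\mathcal L$ consist of Datalog rules, and let $F$ be a set of unary and binary facts. Let $G$ be a forest whose individuals differ from $b$ and do not occur in $\mathcal P\cup F$. If $\mathcal P\cup F\cup G\models C(b)$, then $\mathcal P\cup F\models C(b)$.*

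*Proof.* By compactness we may take $F$ and $G$ finite. Removing one tree at a time, we may assume that $G$ is a tree with root $e$. Take a fresh concept name $X_g$ for each node $g$ and let
$$\mathcal O_G=\{X_g\sqsubseteq A\mid A(g)\in G\}\cup\{X_g\sqsubseteq\exists R.X_{g'}\mid R(g,g')\in G\}.$$
Every model of $\mathcal O_G$ with $X_e$ nonempty satisfies $G$ once the nodes are suitably reinterpreted. Hence $\mathcal P\cup F\cup\mathcal O_G\cup\{\exists x\,X_e(x)\}\models C(b)$. By insulation, $\mathcal P\cup F\cup\mathcal O_G\models C(b)$. Every model of $\mathcal P\cup F$ satisfies $\mathcal O_G$ when all $X_g$ are empty, which gives the claim. ∎

### The translation

The idea is that one precisification can serve as a witness for infinitely many elements, provided they lie in different trees. Two alternating colours keep an element apart from its descendants.

Let $\mathcal S$ be a demand system and $\mathrm{Ind}$ its set of individual names, assumed nonempty. A *colour* is a member of $\mathrm{Ind}\uplus\{0,1\}$. A *world* is a pair $w=(\delta,k)$ of a demand and a colour. Put $\bar w=1$ if $k=0$, and $\bar w=0$ otherwise. Elements created in $w$ will receive the colour $\bar w$, which differs from $k$.

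Each world $w=(\delta,k)$ has an ontology $\mathcal O_w\in\mathcal L$. For now $\mathcal O_w=\mathcal O_\delta$; Section 6 will use larger ones. For each predicate $P$, let $P_w$ be a fresh copy, except that $P_w=P$ if $P$ is rigid. Take a fresh concept name $N_k$ for each colour. The ontology $\mathcal T$ contains the following, for all $a\in\mathrm{Ind}$ and all $w=(\delta,k)$:

- **(T1)** $N_a(a)$;
- **(T2)** the Datalog rules and constraints of $\mathcal O_w$, with each $P$ replaced by $P_w$;
- **(T3)** $A_w\sqsubseteq\exists R_w.(B_w\sqcap N_{\bar w})$ for each $A\sqsubseteq\exists R.B$ in $\mathcal O_w$;
- **(T4)** $N_k\sqcap(A_\delta)_w\sqsubseteq(B_\delta)_w$.

By Definition 1, $\mathcal T\in\mathcal L$. We must show that sharing worlds creates no unjustified consequences.

An assertion $A(a)$ is *forced at $w$* if $\mathcal T\models A_w(a)$. An inclusion $A\sqsubseteq B$ is *forced at $w$* if
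$$\mathcal T\cup\{A_w(o),N_{\bar w}(o)\}\models B_w(o)$$
for a fresh individual name $o$.

Now fix a model of $\mathcal S$ and a witness $\pi_\delta(d)$ for each demand $\delta$ and element $d$. For a world $(\delta,a)$, only $\pi_\delta(a)$ is *admissible*. For $(\delta,0)$ and $(\delta,1)$, all members of $\Pi_\delta$ are admissible.

**Lemma 4.** *Let $\mathcal L$ be insulated, and suppose that for every $w$, all interpretations admissible for $w$ satisfy $\mathcal O_w$. Then $\mathcal T$ is satisfiable, and every axiom forced at $w$ holds in all interpretations admissible for $w$.*

*Proof.* Consider the chase of $\mathcal T$. Write $f_{\rho,w}$ for the function symbol of the rule (T3) obtained from $\rho\in\mathcal O_w$. Every term has exactly one colour.

The *$w$-root* of a term is obtained by removing outermost function symbols as long as they have index $w$. A term is *remote in $w$* if $w$ has colour $0$ or $1$ and the term's $w$-root is not in $\mathrm{Ind}$.

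For each interpretation $\pi$ of the model and each existential rule $\rho$ true in it, fix a Skolem function $F_{\rho,\pi}:\Delta\to\Delta$. A *placement* $p$ chooses an admissible interpretation $p(w)$ for every world. By recursion on terms, define an element $h_p(t)$ and, for $w=(\delta,k)$, an admissible interpretation $g_p(t,w)$. For $a\in\mathrm{Ind}$, let $h_p(a)$ be the element named $a$. Further,
$$g_p(t,w)=\begin{cases}\pi_\delta(h_p(e))&\text{if }t\text{ is remote in }w\text{ with }w\text{-root }e,\\ p(w)&\text{otherwise,}\end{cases}$$
$$h_p(f_{\rho,w}(t))=F_{\rho,\,g_p(t,w)}(h_p(t)).$$

We prove the following by induction on the chase, for all placements simultaneously:
$$\text{if }C_w(t)\text{ is derived, then }h_p(t)\in C^{g_p(t,w)}.\tag{2}$$
For rigid $C$, neither side depends on $w$.

*Steps using (T3).* The terms $t$ and $f_{\rho,w}(t)$ have the same $w$-root, and hence the same value of $g_p(\cdot,w)$. So (2) follows from the choice of Skolem function. For the same reason, $h_p$ maps the generating edge to an edge of that interpretation.

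*Steps using (T4).* Here $t$ has colour $k$ and $w=(\delta,k)$. If $k\in\mathrm{Ind}$, then $t=k$. Otherwise $t\notin\mathrm{Ind}$, and $t$ was not created in $w$ because $\bar w\ne k$. Then $t$ is remote in $w$ and is its own $w$-root. In both cases $g_p(t,w)=\pi_\delta(h_p(t))$, and (2) follows from the witness property.

*Steps using (T2).* Suppose the step derives $C_w(t)$, and put $\pi=g_p(t,w)$. Let $\mathcal P$ be the set of Datalog rules of $\mathcal O_w$. Let $E$ consist of the earlier unary facts and generating edges over the predicates $P_w$, with the index dropped and terms read as individual names. All other facts over these predicates were derived by the copy of $\mathcal P$, so $\mathcal P\cup E\models C(t)$.

Generating edges with index $w$ preserve the $w$-root. Thus $E$ splits into a part $E_0$ on the non-remote terms and one tree $E_e$ for each remote root $e$.

If $t$ is not remote, Lemma 3 gives $\mathcal P\cup E_0\models C(t)$. By induction, $\pi=p(w)$ satisfies $\mathcal P\cup E_0$ when terms are interpreted by $h_p$. Hence (2) holds.

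If $t$ is remote with root $e$, Lemma 3 gives $\mathcal P\cup E_0\cup E_e\models C(t)$. Let $p'$ agree with $p$ except that $p'(w)=\pi$. This is a placement, since $w$ has colour $0$ or $1$. Interpret non-remote terms by $h_{p'}$ and remote terms by $h_p$. The induction hypothesis for $p'$ shows that $\pi$ satisfies $E_0$, and that for $p$ shows that it satisfies $E_e$. Since $\pi\models\mathcal P$, we obtain (2).

By (2), the chase violates no constraint, so it is a model of $\mathcal T$. If $A(a)$ is forced at $w$, the chase therefore contains $A_w(a)$. Any admissible $\pi$ equals $p(w)$ for some placement, and so satisfies $A(a)$.

Finally, suppose that $\pi^*$ is admissible for a world $v$ and $d\in A^{\pi^*}\setminus B^{\pi^*}$. Repeat the argument for $\mathcal T\cup\{A_v(o),N_{\bar v}(o)\}$, where $o\notin\mathrm{Ind}$. Set $h_p(o)=d$, and set $g_p(t,v)=\pi^*$ for all $t$ with $v$-root $o$. If the colour of $v$ is an individual name, this is already the value of $g_p(t,v)$.

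The new fact $A_v(o)$ satisfies (2). The induction steps are unaffected, because (T4) for $v$ applies to no term with $v$-root $o$. So the new chase violates no constraint and does not contain $B_v(o)$. Hence $A\sqsubseteq B$ is not forced at $v$. ∎

**Theorem 5.** *Let $\mathcal L$ be an insulated Horn DL. Every $\mathbb S_{\mathcal L}$ KB $\mathcal K$ can be translated in polynomial time into an equisatisfiable ontology of $\mathcal L$. If $\mathcal K$ is satisfiable, it has a model with $O(|\mathcal K|^2)$ precisifications.*

*Proof.* Apply Lemma 1 and form $\mathcal T$ with $\mathcal O_w=\mathcal O_\delta$. There are $O(|\mathcal K|^2)$ worlds. If the system has a model, then $\mathcal T$ is satisfiable by Lemma 4.

Conversely, let $\mathcal T$ be satisfiable. On the domain of its chase, let $\mathcal I_w$ interpret each $P$ as $P_w$. By (T2) and (T3), $\mathcal I_w\models\mathcal O_w$. These interpretations agree on rigid names. By (T4), $\mathcal I_{(\delta,k)}$ is a $\delta$-witness for every term of colour $k$. Every term has a colour, so we have a model of the system with one interpretation per world. ∎

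Neither normalisation nor translation introduces switches. In particular, Standpoint $\mathcal{EL}+$ translates into ordinary $\mathcal{EL}+$.

## 4 Exponential Time for the Remaining Logics

A *channel* is a positive ontology $\Theta$ with concept names $\mathit{In}$ and $\mathit{Out}$ such that
$$\Theta\models\exists x\,\mathit{In}(x)\to\forall y\,\mathit{Out}(y),$$
and such that $\mathit{Out}$ is empty in some model of $\Theta$.

Fix a countably infinite domain and interpret the individual names injectively. A channel then has two useful models. In the *on* model, every predicate is total. In the *off* model, obtained by pullback from a countable model, $\mathit{In}$ and $\mathit{Out}$ are empty.

The next proof uses a precisification to pass information along a single edge. Gómez Álvarez, Rudolph, and Strass (2023a) used this idea for nominals.

**Lemma 6.** *Every Horn DL that is not insulated contains a channel. If $\mathcal L$ contains a channel, satisfiability in $\mathbb S_{\mathcal L}$ is ExpTime-hard. Moreover, there are then satisfiable KBs of size polynomial in $n$ whose models all have at least $2^n$ precisifications.*

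*Proof.* Let $\mathcal O,A,C,b$ violate Definition 3. Adding $\mathit{In}\sqsubseteq A$ and the switch $C(b)\to\mathit{Out}(x)$, with $\mathit{In}$ and $\mathit{Out}$ fresh, gives a channel.

Now let $\Theta\in\mathcal L$ be a channel. Subsumption with respect to $\mathcal{ELI}$ TBoxes is ExpTime-hard (Baader, Brandt, and Lutz 2008). Hence so is satisfiability of a concept name $A_0$ with respect to a set $\mathcal B$ of inclusions
$$A_1\sqcap\dots\sqcap A_n\sqsubseteq B,\qquad A\sqsubseteq\bot,\qquad A\sqsubseteq\exists r.B,\qquad\exists r.A\sqsubseteq B,$$
where $r$ is a role name or its inverse. Take fresh concept names $M_r$, a fresh role $U$ and a fresh individual $a$. The KB $\mathcal K_{\mathcal B}$ asserts under $\Box_*$:

- $A_0(a)$, and $A\sqsubseteq\Box_*A$ for $A_0$ and each concept name $A$ of $\mathcal B$;
- the inclusions of $\mathcal B$ of the first two forms;
- $A\sqsubseteq\Diamond_*(M_r\sqcap\exists U.(M_{r^-}\sqcap B))$ for each $A\sqsubseteq\exists r.B$ in $\mathcal B$;
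- for each $j=(\exists r.A\sqsubseteq B)$ in $\mathcal B$, a copy $\Theta_j$ of $\Theta$ with fresh predicates, together with $M_{r^-}\sqcap A\sqsubseteq\mathit{In}_j$ and $M_r\sqcap\mathit{Out}_j\sqsubseteq B$.

Given a model of $\mathcal K_{\mathcal B}$, keep the concept names of $\mathcal B$, which are rigid, and set
$$r^{\mathcal I}=\bigcup_{\pi\in\Pi}M_r^\pi\times M_{r^-}^\pi .\tag{3}$$
This is consistent with inverses. The third item supplies the required successors. Suppose $(d,d')\in M_r^\pi\times M_{r^-}^\pi$ and $d'\in A^{\mathcal I}$. For $j=(\exists r.A\sqsubseteq B)$, the set $\mathit{In}_j^\pi$ is then nonempty, so $d\in\mathit{Out}_j^\pi$ and $d\in B^{\mathcal I}$. Thus $\mathcal I\models\mathcal B$, with $A_0$ nonempty.

Conversely, take a countably infinite model $\mathcal I$ of $\mathcal B$ and $A_0(a)$. For every role name $R$ and pair $(d,d')\in R^{\mathcal I}$, create a precisification with $M_R=\{d\}$, $M_{R^-}=\{d'\}$ and all other $M_r$ empty. Add one more in which all $M_r$ are empty. In each of them, let $U$ be total and interpret the concept names of $\mathcal B$ as in $\mathcal I$.

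For $j=(\exists r.A\sqsubseteq B)$, turn $\Theta_j$ on if $M_{r^-}\sqcap A$ is nonempty, and off otherwise. If it is on, the element of $M_r$ has an $r$-successor in $A^{\mathcal I}$ and so belongs to $B$. This gives a model of $\mathcal K_{\mathcal B}$.

For the last claim, let $\mathcal B$ be the usual $n$-bit counter, with two disjoint concept names for each bit. It states that $A_0$ has value $0$, that every element has an $R$-successor, and that all $R$-successors of an element with value $i$ have value $i+1$ modulo $2^n$. In (3), edges leaving elements with different values cannot come from the same precisification, since their targets would receive two values. So there are at least $2^n$ precisifications. ∎

**Lemma 7.** *If $\mathcal L$ is a tractable Horn DL, satisfiability in $\mathbb S_{\mathcal L}$ is in ExpTime.*

*Proof.* Take a demand system $\mathcal S$. A *type* $\tau$ is a set of rigid names, also read as their conjunction. We maintain a set $\Omega$ of types, initially $\{\emptyset\}$, and a set $\mathcal H$ of basic rules, initially empty.

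For each $\tau\in\Omega$ take a fresh individual $c_\tau$. For a demand $\delta$ and $e\in\mathrm{Ind}\cup\{c_\tau\mid\tau\in\Omega\}$, put
$$\mathcal O(\delta,e)=\mathcal O_\delta\cup\mathcal H\cup\{P(c_\tau)\mid P\in\tau\in\Omega\}\cup\{X(e),\ X\sqcap A_\delta\sqsubseteq B_\delta\},$$
with $X$ fresh. We reject as soon as one of these ontologies is unsatisfiable. Otherwise we apply the following updates, for rigid $P$, and accept when nothing changes.

- If some $\mathcal O(\delta,e)$ entails $P(a)$ with $a\in\mathrm{Ind}$, add $P(a)$ to $\mathcal H$.
- If one entails $P(c_\tau)$, add $\tau\sqsubseteq P$ to $\mathcal H$.
- If one entails $\exists x\,\tau(x)$, add $\tau$ to $\Omega$.

This takes exponentially many satisfiability tests in $\mathcal L$, each of exponential size.

Suppose $\mathcal S$ has a model. We claim that throughout the run, it satisfies $\mathcal H$ and has an instance of every type in $\Omega$. Interpret each $c_\tau$ by *any* instance of $\tau$. The $\delta$-witness of $e$, with $X$ containing just $e$, is then a model of $\mathcal O(\delta,e)$. So the updates preserve the claim, and we never reject.

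Conversely, suppose we accept. Let $\Omega^*$ be the set of types in $\Omega$ that are closed under the inclusions of $\mathcal H$. Call the set of rigid names that an element satisfies its *exact type*. In the chase of each $\mathcal O(\delta,e)$:

- every element has its exact type in $\Omega^*$;
- for $\tau\in\Omega^*$, the exact type of $c_\tau$ is $\tau$;
- the exact type of $a\in\mathrm{Ind}$ is $\{P\mid P(a)\in\mathcal H\}$.

Let $\Delta=\mathrm{Ind}\uplus(\Omega^*\times\mathbb N)$. Given $\delta$ and $d\in\Delta$, put $e=d$ if $d\in\mathrm{Ind}$, and $e=c_\tau$ if $d=(\tau,i)$. Map $\Delta$ onto the chase of $\mathcal O(\delta,e)$ so that $\mathrm{Ind}$ is fixed, $d$ goes to $e$, and each $\{\tau\}\times\mathbb N$ goes onto the elements of exact type $\tau$. The pullback satisfies $\mathcal O_\delta$ and is a witness for $d$. All these pullbacks agree on rigid names, so they form a model of $\mathcal S$. ∎

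The basic rules include propositional Horn logic, so PTime-hardness is immediate. Theorem 5 and Lemmas 6 and 7 now give the dichotomy.

**Theorem 8.** *Let $\mathcal L$ be a Horn DL.*

1. *$\mathcal L$ is insulated iff satisfiable $\mathbb S_{\mathcal L}$ KBs have models with polynomially many precisifications.*
2. *If $\mathcal L$ is tractable, satisfiability in $\mathbb S_{\mathcal L}$ is PTime-complete if $\mathcal L$ is insulated, and ExpTime-complete otherwise.*

**Corollary 9.** *Satisfiability in Standpoint $\mathcal{EL}$ is PTime-complete with range restrictions and role hierarchies. It is also PTime-complete with has-value restrictions and role chains. It is ExpTime-complete with range restrictions and has-value restrictions together.*

*Proof.* All three base logics are tractable (Baader, Brandt, and Lutz 2008). The first two are insulated by Lemma 2. The third is not, by Example 1, and it expresses switches. ∎

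Thus the tractable standpoint logics are not closed under combining their features, even within OWL 2 EL.

## 5 A Trichotomy for Extensions of Standpoint $\mathcal{EL}+$

Above $\mathcal{EL}+$, the boundary can be made explicit. A *shape* is a Datalog rule over concept and role names that has no individual names and no repeated predicate. Its *instances* arise by substituting arbitrary predicates of the same arity. For a finite set $\Sigma$ of shapes, $\mathcal{EL}+[\Sigma]$ extends $\mathcal{EL}+$ by all their instances.

View the binary body atoms of a shape as directed edges on its variables. Call the strongly connected components *blocks*. An atom *enters* a block if its target lies in the block and its source does not. Let $x$ be the first argument of the head, and $y$ the second if there is one.

**Definition 4.** A shape is a *forest shape* if every block is entered by at most one atom, the block of $x$ is entered by none, and $y$, if present, is reachable from $x$. It is a *tree shape* if in addition all variables are reachable from $x$.

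For example, $R(x,z)\wedge S(z,x)\wedge A(z)\to H(x)$ is a tree shape. The shape $A(z)\to H(x)$, which expresses the universal role, is a forest shape but not a tree shape. Role conjunctions and range restrictions are not forest shapes.

Let $V_x$ be the set of variables reachable from $x$. Under the first two conditions of Definition 4, no atom links $V_x$ to the other variables. Indeed, no atom leaves $V_x$, and each of its blocks other than that of $x$ is already entered from within $V_x$.

The next proof adapts the decomposition of tree-shaped rules (Krötzsch, Rudolph, and Hitzler 2008) and the folded models of $\mathcal{EL}$ (see Krötzsch 2010).

**Lemma 10.** *If $\Sigma$ consists of forest shapes, then $\mathcal{EL}+[\Sigma]$ is tractable.*

*Proof.* We simplify a given ontology in two steps and then decide it.

*Decomposition.* A *block rule* is a Datalog rule without individual names whose variables form one block. The two $\mathsf{Self}$ rules are block rules. A *global rule* has the form $A(z)\to B(x)$.

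Consider an instance of a forest shape. The *entry* of a block is the target of the atom entering it. The entry of the block of $x$ is $x$, and other unentered blocks get an arbitrary entry. Take a fresh concept name $Q_Z$ for each block $Z$.

Let $\varphi_Z$ be the conjunction of the body atoms within $Z$ and of $(\exists R.Q_{Z'})(u)$ for each atom $R(u,z')$ leading from $Z$ to another block $Z'$. These existential concepts are given fresh names. For each unentered block $Z$ not containing $x$, add a global rule $Q_Z(z)\to G_Z(x)$ with $G_Z$ fresh, and put $G_Z(x)$ into the conjunction for the block of $x$. Then add $\varphi_Z\to Q_Z(z)$ for every block $Z$ with entry $z$.

Let $Z_0$ be the block of $x$. If the head is $H(x)$, add $Q_{Z_0}\sqsubseteq H$. If it is $H(x,y)$, let $Z_0,\dots,Z_m$ be the blocks on the path to $y$, linked by atoms $R_i(u_{i-1},z_i)$. Put $z_0=x$ and $u_m=y$. With fresh roles $P_i$, add
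$$\varphi_{Z_i}\to P_i(z_i,u_i)\quad(0\le i\le m),\qquad P_0\circ R_1\circ P_1\circ\dots\circ R_m\circ P_m\sqsubseteq H,$$
and split the chain. The new rules imply the instance. Conversely, a model of the instance satisfies them if the fresh predicates get their least values. So we may drop the instance.

*Removing block rules.* The *collapse* of a rule identifies all its variables and replaces each $R(x,x)$ by a fresh unary atom $\mathit{Loop}_R(x)$. Replace every block rule by its collapse and its ground instances over the set $\mathrm{Ind}$ of individual names. There are polynomially many, since $\Sigma$ is fixed. Also add the collapses of the role inclusions and the rules $\mathit{Loop}_R(x)\to R(x,x)$. Call the result $\mathcal O'$.

A model of the previous ontology satisfies $\mathcal O'$ if $\mathit{Loop}_R$ is read as $\exists R.\mathsf{Self}$. For the converse, write $t\le t'$ if $t\in\mathrm{Ind}$ or $t$ is a subterm of $t'$. This is a preorder. By induction, every fact $R(t,t')$ in the chase of $\mathcal O'$ has $t\le t'$.

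A loop at $t\notin\mathrm{Ind}$ can therefore arise only from $\mathit{Loop}_R(t)$ or from other loops at $t$. By the collapsed role inclusions, $R(t,t)$ implies $\mathit{Loop}_R(t)$ for such $t$. A match of a block rule lies within $\mathrm{Ind}$ or is constant. It is thus covered by a ground instance or by the collapse, so the chase of $\mathcal O'$ satisfies the block rules.

*Folding.* Run the chase of $\mathcal O'$ with a single term $c_\rho$ in place of all the terms $f_\rho(t)$. This takes polynomial time, since no rule has more than three variables. If no constraint is violated, the result is a model.

Say that $f_\rho(t)$ *folds to* $c_\rho$ and that an individual name folds to itself. Each rule form of $\mathcal O'$ preserves the following relation between the folded and the ordinary chase:

- for each term $c$ introduced, some term folds to $c$;
- if $A(c)$ is derived, then $A(t)$ holds for every $t$ folding to $c$;
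- if $R(c,c')$ is derived, every term folding to $c$ has an $R$-successor folding to $c'$.

So a constraint violated in the folded chase is also violated in the ordinary one. ∎

For the other shapes we use context-free intersection, as Krötzsch, Rudolph, and Hitzler (2007) did for conjunctive queries. The special case of range restrictions is due to Baader, Brandt, and Lutz (2008).

Take two grammars in Chomsky normal form without the empty word, with disjoint nonterminals, start symbols $S_1,S_2$ and languages $L_1,L_2$. It is undecidable whether $L_1\cap L_2=\emptyset$. Treat all grammar symbols, and a new symbol $\#$, as role names. The ontology $\mathcal G$ contains:

- $X(a)$, $X\sqsubseteq\exists\#.Y$, and $Y\sqsubseteq\exists c.Y$ for each terminal $c$;
- $c\sqsubseteq N$ for each production $N\to c$, and $N'\circ N''\sqsubseteq N$ for each production $N\to N'N''$;
- $\#\circ S_i\sqsubseteq T_i$ for $i=1,2$;
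- $\top\sqsubseteq\mathit{All}$ and $\mathit{All}\sqsubseteq\exists I.\mathsf{Self}$.

Its chase consists of $a$ and one term $t_u$ for each word $u$. There $I$ is the identity, and $T_i=\{(a,t_u)\mid u\in L_i\}$. Write $J_i=\{t_u\mid u\in L_i\}$.

**Lemma 11.** *If $\Sigma$ contains a shape that is not a forest shape, satisfiability in $\mathcal{EL}+[\Sigma]$ is undecidable.*

*Proof.* We extend $\mathcal G$ so that its chase violates a constraint iff $J_1\cap J_2\ne\emptyset$. In the instances used below, head predicates are fresh and unary body predicates are $\mathit{All}$. Binary body predicates are $I$ unless stated otherwise. Every match is therefore constant on each block. For a head predicate $H$, let $\hat H$ be $H$ if it is unary and $\exists H.\top$ if it is binary.

*Case 1: some block is entered by two atoms.* Let $V$ be the set of variables reachable from this block. Both atoms have their source outside $V$. Give one of them the predicate $T_2$, and give $T_1$ to all other atoms leading into $V$ from outside. Any match sends the block into $J_1\cap J_2$. Conversely, for $t\in J_1\cap J_2$, sending $V$ to $t$ and the other variables to $a$ is a match. Add $\hat H\sqsubseteq\bot$.

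*Case 2: the block of $x$ is entered.* For $i=1,2$, use an instance with head predicate $H_i$ in which all atoms leading into $V_x$ from outside have the predicate $T_i$. As in Case 1, the values of $x$ in its matches are exactly the elements of $J_i$. Add $\hat H_1\sqcap\hat H_2\sqsubseteq\bot$.

*Case 3: neither of these applies.* Then $y\notin V_x$, and no atom links $V_x$ to the other variables. So the head predicate $H$ becomes the total relation. Add $H\circ T_i\sqsubseteq H_i$ for $i=1,2$. Then $\exists H_i.\mathsf{Self}$ holds exactly on $J_i$, and we declare these two concepts disjoint. ∎

**Theorem 12.** *Let $\Sigma$ be a finite set of shapes. Satisfiability in $\mathbb S_{\mathcal{EL}+[\Sigma]}$ is*

1. *PTime-complete if all members of $\Sigma$ are tree shapes;*
2. *ExpTime-complete if all are forest shapes, but not all are tree shapes;*
3. *undecidable otherwise.*

*The same holds if switches are disallowed.*

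*Proof.* Tree shapes are connected, so the first case follows from Lemmas 2 and 10 and Theorem 8. The third case is Lemma 11. The upper bound in the second case follows from Lemmas 7 and 10.

For its lower bound, take a forest shape with a variable outside $V_x$. This variable occurs in a body atom. We build a channel from the shape itself and the following rules.

- For each body atom on $V_x$, add $\top\sqsubseteq A$ if its predicate is a concept name $A$, and $\top\sqsubseteq\exists R.\mathsf{Self}$ if it is a role name $R$.
- For each other body atom, add the same rule with $\mathit{In}$ in place of $\top$.
- Add $\hat H\sqsubseteq\mathit{Out}$.

If $\mathit{In}$ is nonempty, every element satisfies $\mathit{Out}$. A one-point interpretation in which only the body predicates on $V_x$ hold is a model with $\mathit{Out}$ empty. So Lemma 6 applies. None of the lower bounds uses a switch. ∎

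## 6 Connectives and Statement Entailment

For a finite set $\Gamma$ of Boolean functions, let $\mathbb S_{\mathcal L}^\Gamma$ also allow literals $f(\xi_1,\dots,\xi_n)$, where $f\in\Gamma$ and the $\xi_i$ are axioms. A function is *Horn* if it is definable by a conjunction of Horn clauses. Equivalently, its satisfying tuples are closed under componentwise conjunction (see Schaefer 1978).

A *Horn clause over axioms* has the form $\xi_1\wedge\dots\wedge\xi_n\to\lambda$. The $\xi_i$ are axioms, and $\lambda$ is an axiom or a rule. The axiom $\top\sqsubseteq\bot$ serves as falsity.

**Lemma 13.** *Let $\mathcal L$ be insulated. Satisfiability of $\mathbb S_{\mathcal L}$ KBs with Horn clauses over axioms as additional literals is polynomial-time Turing reducible to satisfiability in $\mathcal L$.*

*Proof.* Replace each antecedent $R(a,b)$ by $(\exists R.X)(a)$ and add $\Box_*[X(b)]$, with $X$ fresh. The new clause implies the old one, and they are equivalent when $X$ contains just $b$.

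Now normalise as in Lemma 1, collecting boxed clauses in the same way as boxed rules. Each demand $\delta$ acquires a set of clauses that all members of $\Pi_\delta$ must satisfy. Their antecedents have the form $A\sqsubseteq B$ or $A(a)$, and their consequents are rules.

Start with $\mathcal O_w=\mathcal O_\delta$ for every $w=(\delta,k)$. Whenever all antecedents of a clause of $\delta$ are forced at $w$, add its consequent to $\mathcal O_w$ and update $\mathcal T$. When nothing changes, accept iff $\mathcal T$ is satisfiable. This needs polynomially many satisfiability tests in $\mathcal L$.

Suppose the system has a model. By Lemma 4 and induction on the updates, the interpretations admissible for $w$ always satisfy $\mathcal O_w$. So the final $\mathcal T$ is satisfiable.

Conversely, suppose we accept. For every world $w$ and antecedent $A\sqsubseteq B$ not forced at $w$, take a fresh individual $o$ and let $F_o=\{A_w(o),N_{\bar w}(o)\}$. The chase of $\mathcal T\cup F_o$ violates no constraint and does not contain $B_w(o)$.

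Consider the chase of $\mathcal T\cup\bigcup_oF_o$. We claim that each term built from $\mathrm{Ind}$ occurs, with all its unary facts, in the chase of $\mathcal T$. Likewise, each term built from some $o$ occurs, with all its unary facts, in the chase of $\mathcal T\cup F_o$.

The proof is by induction on the chase, and existential steps are immediate. A fact $C(t)$ derived by a Datalog step follows from the Datalog rules of $\mathcal T$, the earlier unary facts and the generating edges. By Lemma 3 we may discard the tree of every $o$ that does not occur in $t$. By induction, the remaining facts hold in the relevant smaller chase, and so does $C(t)$.

Hence the combined chase violates no constraint. Define $\mathcal I_w$ from it as in Theorem 5. This interpretation satisfies $\mathcal O_w$ and falsifies every antecedent not forced at $w$, so it satisfies all clauses of its demand. Every term has a colour, and we obtain a model of the system. ∎

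A disjunction of axioms is much more powerful. It makes one choice per precisification, and diamonds can give each element a precisification of its own.

Let $\mathcal O\in\mathcal L$, and let $\mathcal D$ be a finite set of inclusions $A^j\sqsubseteq B_1^j\sqcup B_2^j$ between concept names. Take fresh concept names $Y_1,Y_2,Z^j$, and write $\eta_i$ for $\top\sqsubseteq Y_i$. The KB $\mathcal K(\mathcal O,\mathcal D)$ asserts under $\Box_*$ the rules of $\mathcal O$ and, for all $j$ and $i=1,2$,
$$A^j\sqsubseteq\Diamond_*Z^j,\qquad Z^j\sqcap Y_i\sqsubseteq\Box_*B_i^j .$$

**Lemma 14.** *The following are equivalent:*

1. *$\mathcal O\cup\mathcal D$ is satisfiable.*
2. *$\mathcal K(\mathcal O,\mathcal D)$ has a model in which every precisification satisfies exactly one of $\eta_1,\eta_2$.*
3. *It has a model in which every precisification satisfies at least one of them.*

*Proof.* Given a model of $\mathcal O\cup\mathcal D$, take two copies $\pi_1,\pi_2$. In $\pi_i$, let $Y_i$ be total, let $Y_{3-i}$ be empty, and interpret $Z^j$ as $B_i^j$. This proves that the first statement implies the second, which trivially implies the third.

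Assume the third, and let $d$ satisfy $A^j$ in some precisification. Then $d$ satisfies $Z^j$ in some precisification, where some $Y_i$ is total. So $d$ satisfies $B_i^j$ everywhere. Every precisification is therefore a model of $\mathcal O\cup\mathcal D$. ∎

**Theorem 15.** *Let $\mathcal L$ be a Horn DL and $\Gamma$ a finite set of Boolean functions. Satisfiability in $\mathbb S_{\mathcal L}^\Gamma$ is in PTime if and only if $\mathcal L$ is tractable, $\mathcal L$ is insulated, and all members of $\Gamma$ are Horn. If either of the last two conditions fails, it is ExpTime-hard.*

*Proof.* The conditions are sufficient by Lemma 13. Tractability of $\mathcal L$ is necessary because $\mathcal L$ embeds into $\mathbb S_{\mathcal L}$. If $\mathcal L$ is not insulated, Lemma 6 gives ExpTime-hardness.

Suppose $f\in\Gamma$ is not Horn. Choose tuples $u,v$ that satisfy $f$ although $u\wedge v$ does not. At position $i$ of $f$, substitute $\top\sqsubseteq\top$, $\top\sqsubseteq\bot$, $\eta_1$ or $\eta_2$ when $(u_i,v_i)$ is $(1,1)$, $(0,0)$, $(1,0)$ or $(0,1)$, respectively. The resulting literal $\lambda$ is true if exactly one of $\eta_1,\eta_2$ holds, and false if neither does.

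By Lemma 14, $\mathcal K(\mathcal O,\mathcal D)\cup\{\Box_*[\lambda]\}$ is satisfiable iff $\mathcal O\cup\mathcal D$ is. The latter problem is ExpTime-hard already for basic rules, since subsumption in $\mathcal{EL}$ with disjunction is ExpTime-hard (Baader, Brandt, and Lutz 2005). Necessity follows because $\text{PTime}\ne\text{ExpTime}$. ∎

Standpoint $\mathcal{EL}+$ has no disjunction of axioms. However, asking whether a diamond formula is entailed amounts to negating it, and this can produce one.

**Theorem 16.** *In the Standpoint $\mathcal{EL}+$ of Gómez Álvarez, Rudolph, and Strass (2023b), it is undecidable whether a KB entails the fixed statement*
$$\Diamond_*[\neg(\top\sqsubseteq Y_1)\wedge\neg(\top\sqsubseteq Y_2)].$$
*This holds even if $*$ is the only standpoint. Entailment is in PTime for possibly negated sharpenings, for box formulas, and for diamond formulas with at most one negated axiom.*

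*Proof.* Take the ontology $\mathcal G$ of Section 5 and let
$$\mathcal O=\mathcal G\cup\{\exists T_1.B_1\sqsubseteq\bot,\ \exists T_2.B_2\sqsubseteq\bot\},\qquad\mathcal D=\{\mathit{All}\sqsubseteq B_1\sqcup B_2\}.$$
If $L_1\cap L_2\ne\emptyset$, then in every model of $\mathcal G$ some element is both a $T_1$-successor and a $T_2$-successor of $a$. So $\mathcal O\cup\mathcal D$ is unsatisfiable. Otherwise, the chase of $\mathcal G$ becomes a model when $B_i$ is the complement of $J_i$. By Lemma 14, $\mathcal K(\mathcal O,\mathcal D)$ entails the displayed statement iff $L_1\cap L_2\ne\emptyset$.

For the upper bounds, $\mathcal{EL}+$ is insulated by Lemma 2 and tractable by Lemma 10. The complement of a possibly negated sharpening is again a statement. A formula $\Box_{\mathsf s}[\mu]$ is entailed iff, for each literal of $\mu$, adding its complement under $\Diamond_{\mathsf s}$ makes the KB unsatisfiable.

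If $\mu$ has at most one negated axiom, the negation of $\Diamond_{\mathsf s}[\mu]$ is a boxed Horn clause. Role inclusions among its antecedents are replaced as in (1), and Lemma 13 applies. ∎

The earlier tractability claim rests on Lemma 2 of Gómez Álvarez, Rudolph, and Strass (2023b). That lemma asserts that an entailed diamond formula is always witnessed by a named standpoint of the normalised KB. It overlooks precisifications required by diamonds inside concepts. For instance, $\Box_*[(\Diamond_*A)(a)]$ entails $\Diamond_*[A(a)]$, but its normal form entails $\Box_{\mathsf u}[A(a)]$ for no standpoint $\mathsf u$.

## 7 Conclusion and Future Work

For the Horn DLs of Definition 1, one semantic property decides what standpoints cost. If the base logic is insulated, they can be compiled away in polynomial time, so a reasoner for the base logic suffices. If it is not, they force exponentially many precisifications and ExpTime-hardness. Among connectives between axioms, exactly the Horn ones preserve tractability. Statement entailment in Standpoint $\mathcal{EL}+$ already crosses this second boundary.

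Our framework excludes equality, rigid roles, and existential rules whose witnesses depend on several elements. Equality needs a finer notion of insulation, because an identification made in one precisification holds in all of them. It also remains to classify base logics that cannot express switches.

On the practical side, the translation copies the ontology once per world, and we have not evaluated it experimentally. Creating worlds only when they are needed, and restricting each to a relevant module, are natural first optimisations.
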